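# Sparse CP Tensor Regression with Many Lags: An Exact Minimax Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $L$ lags of a tensor-valued predictor are stored as one more mode of a rank-$R$ CANDECOMP/PARAFAC (CP) coefficient tensor, they add only $RL$ parameters. We ask what they cost in observations. Let $T$ be the series length and $H$ the entropy of the supports of the sparse predictor loadings. For Gaussian white-noise predictors in ultra-high dimension, the minimax error for the sum of the lag coefficients is
$$\sinh\{L\operatorname{arccosh}e^{H/(TL)}\},$$
up to a factor $1+o(1)$ on $H$. With many lags, the familiar rate $\sqrt{2HL/T}$ is thus replaced by its hyperbolic sine. We also characterize the minimax Frobenius error. Over the unit ball it drops from one to zero at $T=8HL/\log^2L$. Sparse CP least squares follows the same laws up to constants, also for correlated predictors, and the lower bounds extend to tensor autoregression.

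*Keywords*: CP decomposition; Distributed lags; Long-run multiplier; Minimax estimation; Sparse estimation

*MSC2020 subject classifications*: Primary 62M10; secondary 62C20, 62J05

## 1 Introduction

Forecasting problems often involve many candidate predictors, a few of which act on the response over many periods. Li and Zheng (2025) model such data by a tensor regression with a sparse CP coefficient tensor. They suggest treating lags as an additional mode, so that the lag weights are learned without the parametric restrictions common in mixed-data sampling (MIDAS) regression. Their squared error bound is proportional to the product of the sparsity levels of all modes, and hence to $L$ when the lag weights are dense. However, the number of CP parameters is a sum over modes. Which factors in that product are real?

For independent observations, sparse regression is well understood. Suppose that $s$ of $q$ Gaussian predictors are active, and put $H=s\log(q/s)$. The minimax squared error is $(2+o(1))H/T$ when $s/q\to0$ and $s\log q=o(T)$ (Su and Candès, 2016). Verzelen (2012) showed, with unspecified constants, that it grows exponentially in $H/T$ once $H$ exceeds $T$. Jin et al. (2011) related support recovery to channel capacity. Reeves et al. (2019) found an all-or-nothing transition at capacity, and Niles-Weed and Zadik (2020) found one in sparse tensor PCA.

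For time series, the available results are mostly upper bounds. They involve spectral or dependence constants (Basu and Michailidis, 2015; Babii et al., 2022), or hold after a burn-in period (Ziemann and Tu, 2022). Yüksel et al. (2025) obtain nearly i.i.d. rates for long autoregressions, with a constant that grows with a bound on the gain of the lag filter. In the other direction, Onatski and Kargin (2024) use narrow-band filters to show that lagged design matrices can be ill-conditioned even for white noise. We know of no exact minimax result for sparse CP models with lags.

The main contributions are as follows:

- We find the exact minimax error for the long-run multiplier, that is, the sum of the lag coefficients. One closed formula covers every $L=o(T)$ and both the linear and the exponential regimes. The least favorable lag weights are explicit.
- We characterize the minimax Frobenius error and the sharp threshold for consistency. The cross-sectional modes enter through a sum. The factor $L$ is real, up to a squared logarithm.
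- We show that the sparse estimator of Li and Zheng (2025) follows these laws up to constants, and we transfer the lower bounds to tensor autoregression.

Section 2 introduces the model and solves the underlying extremal problem. Section 3 presents the statistical results, and Section 4 concludes. All proofs are in the supplement.

## 2 Tensor stochastic regression with lags

### 2.1 Notation and tensor algebra

We write $\circ$ for the outer product, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $[k]=\{1,\dots,k\}$. The contraction of $\mathcal B_\ell$ with $\mathcal Z$ over all modes of $\mathcal Z$ is $\langle\mathcal B_\ell,\mathcal Z\rangle$. If the last mode of $\mathcal B$ indexes lags, with slices $\mathcal B_1,\dots,\mathcal B_L$, its frequency response is $\mathcal B(\theta)=\sum_\ell\mathcal B_\ell e^{i\ell\theta}$. The same notation applies to $c\in\mathbb R^L$.

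### 2.2 Model formulation

Let $\mathcal Y_t\in\mathbb R^{p_1\times\cdots\times p_m}$ and $\mathcal Z_t\in\mathbb R^{q_1\times\cdots\times q_n}$ satisfy
$$\mathcal Y_t=\sum_{\ell=1}^L\langle\mathcal B_\ell,\mathcal Z_{t-\ell}\rangle+\mathcal E_t,\qquad 1\le t\le T.\tag{2.1}$$
All responses and predictors in (2.1) are observed. The parameter space $\Theta(M)$ consists of the tensors
$$\mathcal B=\sum_{r=1}^R u_{r,1}\circ\cdots\circ u_{r,m}\circ v_{r,1}\circ\cdots\circ v_{r,n}\circ c_r$$
with $\|u_{r,d}\|_0\le s'_d$, $\|v_{r,d}\|_0\le s_d$, $c_r\in\mathbb R^L$ and $\|\mathcal B\|_F\le M$. Here $1\le s'_d\le p_d$ and $1\le s_d\le q_d$, so some modes may be dense. The individual loadings need not be bounded or identifiable. The long-run multiplier $\mathcal B(0)=\sum_\ell\mathcal B_\ell$ is the eventual effect of a permanent change in the predictors.

Define
$$H=R\sum_{d=1}^n s_d\log\frac{q_d}{s_d},\qquad S=\sum_{d=1}^m s'_d\log\frac{ep_d}{s'_d}+\sum_{d=1}^n s_d.$$
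Thus $H$ measures the cost of locating the active predictors, and $S$ measures the remaining cross-sectional complexity.

Limits are taken along sequences of problems with $T\to\infty$ and with $m,n,R$ fixed. Estimators may be randomized, and $\mathcal B^*$ denotes the true coefficient tensor.

### 2.3 Least informative lag weights

A Gaussian white-noise predictor with lag weights $c$ passes to the response approximately
$$\mathcal C(c)=\frac T{4\pi}\int_{-\pi}^{\pi}\log\{1+|c(\theta)|^2\}\,d\theta$$
nats of information. The largest effects that can pass at most $h$ nats are
$$\Psi(h)=\max\{|c(0)|:\mathcal C(c)\le h\},\qquad \Phi(h)=\max\{\|c\|_2:\mathcal C(c)\le h\},$$
where $c$ ranges over $\mathbb R^L$.

**Proposition 1 (Extremal lag weights).** *For all $T,L\ge1$ and $h>0$,*
$$\Psi(h)=\sinh(L\tau),\qquad\text{where }\tau=\operatorname{arccosh}e^{h/(TL)}.$$
*Moreover, $\mathcal C(c)\le h$ implies $|c(\theta)|\le\Psi(h)$ for every $\theta$. The maximum defining $\Psi(h)$ is attained by the nonnegative symmetric weights with*
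$$c(\theta)=e^{i(L+1)\theta/2}\,\sinh\tau\;U_{L-1}\{\cosh\tau\cos(\theta/2)\},\tag{2.2}$$
*where $U_{L-1}$ is the Chebyshev polynomial of the second kind.*

Proposition 1, the Cauchy–Schwarz inequality and $x/(1+x)\le\log(1+x)\le x$ give
$$\frac{2h}T\le\frac{\Psi(h)^2}L\le\Phi(h)^2\le\min\Big[\Psi(h)^2,\ \frac{2h}T\{1+\Psi(h)^2\}\Big].\tag{2.3}$$
For $a\ge1$ we have $\mathcal C(\sqrt a\,c)\le a\,\mathcal C(c)$, and therefore
$$\Psi(ah)\ge\sqrt a\,\Psi(h),\qquad\Phi(ah)\ge\sqrt a\,\Phi(h).\tag{2.4}$$

**Remark 1 (Connection with Schur's algorithm).** The ingredients of Proposition 1 are classical. They are Schur's recursion, Verblunsky's sum rule and the nonlinear Riemann–Lebesgue inequality; see Tao and Thiele (2012). The extremizer has constant reflection coefficients, and (2.2) is known in filter design as the window of Saramäki (1989). Our contribution is to show that this extremal value is a minimax error.

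## 3 High-dimensional estimation

### 3.1 Exact minimax errors

Put $\Lambda=\log(e+M^2T/H)$.

**Assumption 1 (Innovation and predictor processes).** All entries of $\{\mathcal E_t\}$ and $\{\mathcal Z_t\}$ are independent $N(0,1)$ variables.

**Assumption 2 (Ultra-high dimension).** $L=o(T)$ and $(S+\min\{L,\Lambda\})\Lambda=o(H)$.

Under Assumption 1 the stacked predictor $(\mathcal Z_{t-1},\dots,\mathcal Z_{t-L})$ has identity covariance. Its only serial dependence comes from the overlap of successive lag windows.

Assumption 2 says that locating the predictors is the dominant difficulty. For example, it holds if $S$ is bounded, $H\asymp T^a$, $L\asymp T^b$ and $M=1+\Psi(H)$, for any $0<a<2$ and $0\le b<1$. In particular, $L$ may be much larger than $H$.

**Theorem 1 (Exact minimax errors).** *Suppose that Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1)$.*

*(i) There is an estimator $\check{\mathcal G}$ such that*
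$$\inf_{\mathcal B^*\in\Theta(M)}\mathbb P\big\{\|\check{\mathcal G}-\mathcal B^*(0)\|_F\le\Psi((1+\epsilon)H)\big\}\to1.$$
*If $M\ge\Phi(H)$, then every estimator $\check{\mathcal G}$ satisfies*
$$\sup_{\mathcal B^*\in\Theta(M)}\mathbb P\big\{\|\check{\mathcal G}-\mathcal B^*(0)\|_F\ge\Psi((1-\epsilon)H)\big\}\to1.$$

*(ii) If also $L\Lambda=o(H)$, both statements hold with $\mathcal B^*$ in place of $\mathcal B^*(0)$ and $\Phi$ in place of $\Psi$.*

For $L=1$, $\Psi(H)^2=e^{2H/T}-1$. This joins the constant of Su and Candès (2016) to the exponential regime of Verzelen (2012).

If $L\to\infty$ and $HL/T$ is bounded, the minimax error for the long-run multiplier is
$$(1+o(1))\sinh\sqrt{2HL/T}.$$
If $HL/T\to\infty$ and $H=o(TL)$, it is $\exp\{(1+o(1))\sqrt{2HL/T}\}$. Exponential growth therefore begins when $T$ falls below $HL$, at a series length $L$ times larger than for independent data.

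**Corollary 1 (Threshold for consistency).** *Suppose that Assumption 1 holds, $L\to\infty$ and $(S+L)\log L=o(H)$. Fix $\epsilon\in(0,1)$ and let*
$$T_0=\frac{8HL}{\log^2L}.$$

*(i) If $T\ge(1+\epsilon)T_0$, some estimator has $\|\check{\mathcal B}-\mathcal B^*\|_F\to0$ in probability, uniformly over $\Theta(1)$.*

*(ii) If $T\le(1-\epsilon)T_0$, then for every estimator and every $\delta>0$,*
$$\sup_{\mathcal B^*\in\Theta(1)}\mathbb P\{\|\check{\mathcal B}-\mathcal B^*\|_F\ge1-\delta\}\to1.$$

Below $T_0$, no procedure improves on the zero estimator in the worst case. Under Assumption 1, $\|\check{\mathcal B}-\mathcal B^*\|_F^2$ is also the excess prediction error on an independent series.

**Remark 2 (The optimal estimator).** Predictors that are too weak to be located still add a moving average to the residuals. Our estimator fits the selected predictors together with the covariance of this moving average, and penalizes the selected indices. The family of likelihoods is closed under averaging out a falsely selected predictor. This property yields the exact constant.

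### 3.2 Sparse CP low-rank estimator

The estimator of Li and Zheng (2025), with unrestricted lag loadings, minimizes the residual sum of squares over $\Theta(\infty)$. Since a minimizer need not exist, let $\widehat{\mathcal B}\in\Theta(\infty)$ be any measurable choice whose residual sum of squares is within $1$ of the infimum.

**Assumption 3 (Correlated predictors).** The innovations are as in Assumption 1. The process $\{\mathcal Z_t\}$ is centered, stationary, Gaussian and independent of them. Its spectral density matrix, normalized to be the identity for white noise, has eigenvalues in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$.

**Theorem 2 (Sparse CP low-rank estimator).** *Suppose that Assumption 3 holds, $L=o(T)$ and $(S+L)\log Q=o(H)$, where $Q=e+TH\{1+\Psi(H)\}$. Fix $\epsilon\in(0,1)$.*

*(i) With probability tending to one, uniformly over $\Theta(\infty)$,*
$$\|\widehat{\mathcal B}(0)-\mathcal B^*(0)\|_F\le\frac2{\sqrt{\kappa_1}}\Psi((1+\epsilon)H),\qquad\|\widehat{\mathcal B}-\mathcal B^*\|_F\le\frac2{\sqrt{\kappa_1}}\Phi((1+\epsilon)H).$$

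*(ii) For every estimator of $\mathcal B^*(0)$, there is $\mathcal B^*\in\Theta(\infty)$ at which the error is at least $\frac12\sqrt{\epsilon/\kappa_2}\,\Psi((1-\epsilon)H)$ with probability at least $\epsilon/2-o(1)$. The same holds for estimators of $\mathcal B^*$, with $\Phi$ in place of $\Psi$.*

Thus the spectrum of the predictors affects only the constant in front of the hyperbolic sine. For white noise, least squares loses at most a factor of two. By the calculation in the proof of Corollary 1, it is already consistent at $T=(1+\epsilon)T_0$ when $L\to\infty$ and $(S+L)\log H=o(H)$.

### 3.3 Application to tensor autoregression

Taking $\mathcal Z_t=\mathcal Y_t$ in (2.1) gives the tensor autoregressive (TAR) model of order $L$, with $n=m$ and $q_d=p_d$.

**Corollary 2 (Lower bounds for TAR).** *Suppose that $\mathcal Y_{1-L},\dots,\mathcal Y_T$ are observed from a stationary TAR($L$) model whose innovations have independent $N(0,1)$ entries. The lower bounds of Theorem 1 and Corollary 1 hold, under the same conditions on the dimensions and on $M$, over the stationary members of the respective parameter spaces.*

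The processes used in the proof are moving averages of order $L$. The lower bounds therefore do not rely on roots near the unit circle.

## 4 Conclusion and discussion

In a sparse CP model, the lag mode behaves differently from the cross-sectional modes. Smooth lag weights can concentrate a large effect in a narrow frequency band, where little information about the identity of the predictor gets through. The minimax error equals the largest effect that can be hidden in this way.

Three questions remain. First, the optimal estimator uses exhaustive search, and we make no claim about efficient algorithms. Second, the upper bounds use Gaussianity. Third, for autoregression we prove only lower bounds, and feedback may make that problem strictly harder.

# Supplement

## S1 Technical proofs

### S1.1 Notations

Stack (2.1) as $Y=X\mathcal B^*+E$, where the linear map $X$ depends on the predictors. Let $\Gamma(\Delta)$ be the covariance matrix of $X\Delta$ under Assumption 1, and put
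$$\mathcal I(\Delta)=\tfrac12\log\det\{I+\Gamma(\Delta)\}.$$
For $c\in\mathbb R^L$, $\Gamma(c)$ and $\mathcal I(c)$ refer to a scalar response and a scalar predictor. The map $\Gamma$ is unchanged by relabeling predictors, and it is additive over tensors that use disjoint sets of predictors. By concavity,
$$\mathcal I(\sqrt a\,\Delta)\ge a\,\mathcal I(\Delta),\qquad 0\le a\le1.\tag{S1}$$

A *box* is a tuple $A=(A_1,\dots,A_n)$ with $A_d\subset[q_d]$. Set operations on boxes act mode by mode. The tensor $\mathcal D|_A$ is obtained from $\mathcal D$ by setting to zero the coefficients of all predictors outside $A_1\times\cdots\times A_n$. Put $H(A)=\sum_d|A_d|\log(q_d/s_d)$. Then
$$\sum_Ae^{-H(A)}=\prod_d(1+s_d/q_d)^{q_d}\le e^S.\tag{S2}$$

For a positive semidefinite matrix $\Sigma$, let $p_{\mathcal D,\Sigma}$ be the $N(X\mathcal D,I+\Sigma)$ density evaluated at $Y$. Constants $C$ may depend on $m,n,R,\epsilon,\kappa_1,\kappa_2$.

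### S1.2 Auxiliary lemmas

Assumption 1 is in force in this subsection.

**Lemma S.1 (Toeplitz determinants).** *(i) If $\mathcal I(\Delta)\le h$, then $\|\Delta(0)\|_F\le\Psi(h)$ and $\|\Delta\|_F\le\Phi(h)$. (ii) For $c\in\mathbb R^L$, $\mathcal I(c)\le(1+L/T)\,\mathcal C(c)$.*

*Proof.* (i) View $\Delta(\theta)$ as a response-by-predictor matrix. Then $I+\Gamma(\Delta)$ is the covariance of $T$ consecutive values of a stationary process with spectral density $I+\Delta(\theta)\Delta(\theta)^{\mathsf H}$. Its determinant is the product of the determinants of $T$ one-step prediction error covariances. Each of these covariances dominates the one based on the infinite past. By the Kolmogorov–Szegő formula (Wiener and Masani, 1957), the log-determinant of the latter is the average log-determinant of the spectral density. Hence
$$\mathcal I(\Delta)\ge\frac T{4\pi}\int\log\det\{I+\Delta(\theta)\Delta(\theta)^{\mathsf H}\}\,d\theta\ge\frac T{4\pi}\int\log\{1+\|\Delta(\theta)\|_F^2\}\,d\theta.$$
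By the Fejér–Riesz theorem, $\|\Delta(\theta)\|_F^2=|c(\theta)|^2$ for some $c\in\mathbb R^L$. This vector has $\mathcal C(c)\le h$, $|c(0)|=\|\Delta(0)\|_F$ and $\|c\|_2=\|\Delta\|_F$.

(ii) Let $T_+=T+L$ and $\theta_j=\varphi+2\pi j/T_+$. Consider the $T_+\times T_+$ matrix with entries
$$G_{st}=T_+^{-1}\sum_{j=1}^{T_+}|c(\theta_j)|^2e^{i(s-t)\theta_j}.$$
It is Hermitian with eigenvalues $|c(\theta_j)|^2$. For $s,t\le T$ the Riemann sum is exact, so the leading block of $G$ is $\Gamma(c)$. Therefore $\det\{I+\Gamma(c)\}\le\det(I+G)$. Take logarithms and average over $\varphi\in[0,2\pi]$. ∎

**Lemma S.2 (Likelihood ratios).** *Let $\mathcal D$ and $\Sigma$ be nonrandom.*

*(i) If $\mathcal B^*=\mathcal B^*|_A$, then $\mathbb E\big[p_{\mathcal D,\Sigma}\big/p_{\mathcal D|_A,\,\Sigma+\Gamma(\mathcal D-\mathcal D|_A)}\big]=1$.*

*(ii) For $0<\lambda<1$ and $x>0$,*
$$\mathbb P\big\{\log(p_{\mathcal D,\Sigma}/p_{\mathcal B^*,0})\ge x-(1-\lambda)\mathcal I(\mathcal B^*-\mathcal D)\big\}\le e^{-\lambda x}.$$

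*Proof.* (i) The vector $X(\mathcal D-\mathcal D|_A)$ is centered Gaussian and independent of $Y$ and of the predictors in $A$. Averaging over it turns the numerator into the denominator.

(ii) This is a form of the bound of Gallager (1965). Let $\Delta=\mathcal B^*-\mathcal D$ and $W=X\Delta$. Let $\phi$ and $g$ be the densities of $N(0,I)$ and $N(0,I+\Sigma)$, and put $\psi(y)=\mathbb E\,\phi(y-W)^{1-\lambda}$. Hölder's inequality gives
$$\mathbb E\Big\{\frac{g(W+E)}{\phi(E)}\Big\}^\lambda=\int g^\lambda\psi\le\Big(\int\psi^{1/(1-\lambda)}\Big)^{1-\lambda}=\det\{I+(1-\lambda)\Gamma(\Delta)\}^{-\lambda/2}.$$
For the last equality, diagonalize $\Gamma(\Delta)$. With $a=1-\lambda$, an eigenvalue $\gamma$ contributes to $\psi$ the factor
$$(2\pi)^{-a/2}(1+a\gamma)^{-1/2}\exp[-ay^2/\{2(1+a\gamma)\}].$$
Now apply (S1) and Markov's inequality. ∎

The next lemma follows from the packing argument of Dudley (1978). Zhang and Kileel (2023) give related bounds with an additional logarithm of the ambient dimension.

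**Lemma S.3 (Covering number).** *Let $\mathcal S$ be contained in the Euclidean ball of radius $M$ about zero and in the image of a polynomial map of degree $N$ in $k$ variables. Then $\mathcal S$ contains an $\eta$-net of itself with log-cardinality at most $C_Nk\log(e+M/\eta)$.*

*Proof.* By Warren (1968), $v\ge k$ real polynomials of degree at most $N$ in $k$ variables realize at most $(4eNv/k)^k$ sign vectors in $\{\pm1\}^v$.

Let $a_1,\dots,a_\nu\in\mathcal S$ be $\eta$-separated. We may assume $\eta\le2M$ and $\nu\ge e^k$. The angle between $(a_i,M)$ and $(a_j,M)$ is at least $\eta/(2M)$. A random hyperplane through the origin thus separates them with probability at least $\eta/(2\pi M)$. By a union bound, some $v=\lceil4\pi(M/\eta)\log\nu\rceil$ hyperplanes separate all pairs.

Warren's bound shows that $y=\nu^{1/k}$ satisfies $y\le C_N(M/\eta)\log y\le C_N(M/\eta)\sqrt y$. Hence $\nu\le(C_NM/\eta)^{2k}$, and a maximal separated set is the required net. ∎

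For a subspace $\mathcal W\subset\mathbb R^L$, let $\Theta_{\mathcal W}$ consist of the members of $\Theta(M)$ with all $c_r\in\mathcal W$. The next lemma uses penalized likelihood on a finite net, in the spirit of Barron and Cover (1991).

**Lemma S.4 (Information left in the estimation error).** *Let $\dim\mathcal W=J$ and $0<\epsilon\le1/4$. Suppose that $T\eta^2=o(H)$ and $(S+J)\log(e+M/\eta)=o(H)$. There is an estimator $\check{\mathcal B}$ with the following property. For every $\mathcal B^*$ within distance $\eta$ of $\Theta_{\mathcal W}$, there is a nonrandom $\mathcal B^\circ$ such that $\|\mathcal B^\circ-\mathcal B^*\|_F\le2\eta$ and*
$$\mathbb P\{\mathcal I(\check{\mathcal B}-\mathcal B^\circ)\le(1+4\epsilon)H\}\to1,$$
*uniformly in $\mathcal B^*$.*

*Proof. Step 1: the estimator.* Put $k_d=\min(Rs_d,q_d)$. Every member of $\Theta_{\mathcal W}$ is supported on a box with side sizes $k_d$. Relabeling these sides increasingly as $[k_d]$ produces a *template*.

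There are at most $e^{RS}$ choices of response supports. For each choice, the templates lie in a polynomial image of degree $m+n+1$ in at most $C(S+J)$ variables. By Lemma S.3, the templates have an $\eta$-net of size $e^{o(H)}$.

A *candidate* $\nu$ consists of a template $\mathcal T$ from this net, a box $K$ with $K_d\subset[k_d]$, and a box $A$ with $|A_d|=|K_d|$. Let $\mathcal D_\nu$ be $\mathcal T|_K$ moved to $A$ by the increasing bijections, and set
$$p_\nu=p_{\mathcal D_\nu,\,\Gamma(\mathcal T-\mathcal T|_K)}.$$
Each box $A$ belongs to at most $e^{o(H)}$ candidates. Let $\check\nu$, with box $\check A$, maximize
$$\log p_\nu-(1+\epsilon)H(A),$$
and define $\check{\mathcal B}=\mathcal D_{\check\nu}$.

Choose $\mathcal B^\circ$ within $2\eta$ of $\mathcal B^*$, equal to a net template placed on a box $A^*$. Then $H(A^*)\le H$. In Steps 2 and 3, suppose that the data are generated by $\mathcal B^\circ$.

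*Step 2: few false indices are selected.* Let $\nu^*$ be obtained from $\nu$ by deleting the indices of $A\setminus A^*$ and the matching indices of $K$. By Lemma S.2(i) and the additivity of $\Gamma$, $\mathbb E(p_\nu/p_{\nu^*})=1$.

There are at most $2^{RS}$ choices of $A\cap A^*$. Markov's inequality and (S2) therefore show that, outside an event of probability $e^{-\epsilon^4H+o(H)}$,
$$\log(p_\nu/p_{\nu^*})\le H(A\setminus A^*)+\epsilon^4H\qquad\text{for all }\nu.$$
For $\nu=\check\nu$, optimality makes the left side at least $(1+\epsilon)H(\check A\setminus A^*)$. Hence $H(\check A\setminus A^*)\le\epsilon^3H$. By (S2), this confines $\check\nu$ to a nonrandom set of at most $e^{\epsilon^3H+o(H)}$ candidates.

*Step 3: little information is left.* Comparison with the candidate representing $\mathcal B^\circ$ gives
$$\log(p_{\check\nu}/p_{\mathcal B^\circ,0})\ge-(1+\epsilon)H.$$
Consider a fixed $\nu$ with $\mathcal I(\mathcal D_\nu-\mathcal B^\circ)>(1+4\epsilon)H$. Since $(1-\epsilon)(1+4\epsilon)-(1+\epsilon)\ge\epsilon$, Lemma S.2(ii) with $\lambda=\epsilon$ shows that $\nu$ satisfies this inequality with probability at most $e^{-\epsilon^2H}$. Take a union bound over the set from Step 2. The failure event $F=\{\mathcal I(\check{\mathcal B}-\mathcal B^\circ)>(1+4\epsilon)H\}$ then satisfies $\mathbb P_{\mathcal B^\circ}(F)\le e^{-\epsilon^4H/2}$ eventually.

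*Step 4: removing the discretization.* The Kullback–Leibler divergence between the laws under $\mathcal B^*$ and $\mathcal B^\circ$ is $T\|\mathcal B^*-\mathcal B^\circ\|_F^2/2\le2T\eta^2$. By the data processing inequality,
$$\mathbb P_{\mathcal B^*}(F)\le\frac{2T\eta^2+\log2}{\epsilon^4H/2}\to0.\qquad∎$$

We next construct the prior for the lower bounds. In every response mode, and in every predictor mode with $q_d<Rs_d$, fix all loadings at the first basis vector and drop that mode. This changes $H$ by $O(S)$. We may therefore assume a scalar response and $q_d\ge Rs_d$ for all $d$.

Independently in each mode, draw disjoint sets $G_{1,d},\dots,G_{R,d}\subset[q_d]$ of size $s_d$ uniformly at random. Call this prior $\pi$, and set
$$\mathcal V=\Big(R\prod_ds_d\Big)^{-1/2}\sum_{r=1}^R\mathbf 1_{G_{r,1}}\circ\cdots\circ\mathbf 1_{G_{r,n}},\qquad A_d=\bigcup_rG_{r,d}.$$
Note that $\|\mathcal V\|_F=1$.

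The *pattern* $\omega$ of a second draw $\mathcal V'$ is the list of sets $G'_{r,d}\cap A_d$. There are at most $(R+1)^{RS}$ patterns, and each determines $\mathcal V'|_A$. Put
$$\alpha(\omega)=\min_d\frac{|A'_d\cap A_d|}{Rs_d}.$$
Each index in $A_d$ carries a fraction $1/(Rs_d)$ of the nonzero entries of $\mathcal V$, so at most a fraction $\alpha$ of those entries lie in the box $A'$. Also, any $j$ given indices belong to $A'_d$ with probability at most $(Rs_d/q_d)^j$. Consequently,
$$0\le\langle\mathcal V,\mathcal V'\rangle\le\alpha,\qquad\|\mathcal V-\mathcal V'|_A\|_F^2\ge1-\alpha,\qquad\pi(\omega)\le e^{-\alpha H+CS}.\tag{S3}$$

The next lemma is a counterpart, for filtered tensor designs, of the impossibility result of Reeves et al. (2019).

**Lemma S.5 (No recovery below the support entropy).** *Suppose that $S=o(H)$ and $\mathcal I(c)\le(1-\epsilon)H$ for a fixed $\epsilon>0$. If $\mathcal B^*=\mathcal V\circ c$ with $\mathcal V\sim\pi$, then every estimator satisfies $\|\check{\mathcal V}-\mathcal V\|_F\ge1-o_p(1)$.*

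*Proof.* Write $p_{\mathcal V}=p_{\mathcal V\circ c,0}$, and let $\bar p$ be its average under the prior. Let $p_0=p_{0,\Gamma(c)}$. For $\mathcal V'$ with pattern $\omega$, let
$$p_\omega=p_{\mathcal V'|_A\circ c,\ (1-\|\mathcal V'|_A\|_F^2)\Gamma(c)}.$$
Fix $\delta\in(0,1)$ and $\lambda=\delta\epsilon/10$. With probability tending to one, the following hold for all $e^{o(H)}$ patterns.

(a) $p_0\le e^{\lambda H}\bar p$. This follows from $\mathbb E(p_0/\bar p)=1$.

(b) $p_{\mathcal V}\le e^{\mathcal I(c)+\lambda H}p_0$. Indeed, if $\gamma_j$ are the eigenvalues of $\Gamma(c)$, then $\log(p_{\mathcal V}/p_0)$ has mean $\mathcal I(c)$ and variance $\sum_j\gamma_j/(1+\gamma_j)\le2\mathcal I(c)$. Apply Chebyshev's inequality.

(c) $\sum_{\mathcal V'\in\omega}\pi(\mathcal V')p_{\mathcal V'}\le e^{\lambda H}\pi(\omega)p_\omega$. This follows from Lemma S.2(i) and Markov's inequality, conditionally on the true draw.

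(d) $p_\omega\le e^{\lambda H-(1-\lambda)(1-\alpha)\mathcal I(c)}p_{\mathcal V}$. This follows from Lemma S.2(ii), because (S1) and (S3) give $\mathcal I\{(\mathcal V-\mathcal V'|_A)\circ c\}\ge(1-\alpha)\mathcal I(c)$.

By (a)–(d) and (S3), the posterior probability of $\omega$ is at most
$$\exp\{-\alpha H+(\alpha+\lambda)\mathcal I(c)+4\lambda H+o(H)\}\le\exp\{-(\alpha\epsilon-5\lambda)H+o(H)\}.$$
The patterns with $\alpha\ge\delta$ thus have total posterior probability $o_p(1)$. Since $\delta$ is arbitrary, a posterior draw $\mathcal V'$ satisfies $\mathbb E\langle\mathcal V,\mathcal V'\rangle^2\to0$.

Let $\mathcal U$ be a unit tensor in the direction of $\check{\mathcal V}$. Given the data, $\mathcal V$ and $\mathcal V'$ are i.i.d. Bounding the operator norm of their second-moment matrix by its Frobenius norm gives
$$\mathbb E\langle\mathcal V,\mathcal U\rangle^2\le\{\mathbb E\langle\mathcal V,\mathcal V'\rangle^2\}^{1/2}\to0.$$
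Finally, $\|\check{\mathcal V}-\mathcal V\|_F^2\ge1-\langle\mathcal V,\mathcal U\rangle^2$. ∎

### S1.3 Proofs of Proposition 1 and Theorems 1 and 2

*Proof of Proposition 1.* Call two polynomials $(a,b)$ of degree less than $k$ a *$k$-pair* if $|a|^2-|b|^2=1$ on the unit circle, $a$ has no zero in the closed unit disc, and $a(0)>0$. By the maximum principle, $|b|<|a|$ on the disc. We claim that every $k$-pair admits $\tau_1,\dots,\tau_k\ge0$ such that
$$a(0)=\prod_j\cosh\tau_j,\qquad|a|+|b|\le\exp\sum_j\tau_j\ \text{ on the circle}.\tag{S4}$$

This is clear for $k=1$. For $k>1$, multiply $b$ by a unimodular constant so that $b(0)/a(0)=\tanh\tau_k\ge0$. Define polynomials $\tilde a,\tilde b$ by
$$\tilde a=a\cosh\tau_k-b\sinh\tau_k,\qquad z\tilde b=b\cosh\tau_k-a\sinh\tau_k.$$
Then $\tilde a$ has no zero in the disc, $\tilde a(0)=a(0)/\cosh\tau_k$, and $|\tilde a|^2=1+|\tilde b|^2$ on the circle. Since $\deg\tilde b\le k-2$, comparing coefficients of $z^{k-1}$ in this identity shows that $\deg\tilde a\le k-2$. Thus $(\tilde a,\tilde b)$ is a $(k-1)$-pair. The inverse map is
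$$a=\tilde a\cosh\tau_k+z\tilde b\sinh\tau_k,\qquad b=\tilde a\sinh\tau_k+z\tilde b\cosh\tau_k.\tag{S5}$$
It gives $|a|+|b|\le e^{\tau_k}(|\tilde a|+|\tilde b|)$ on the circle, and (S4) follows by induction.

Given $c$, put $b(z)=\sum_\ell c_\ell z^{\ell-1}$. The Fejér–Riesz theorem completes $b$ to an $L$-pair. Let $\bar\tau$ be the mean of the $\tau_j$. Jensen's formula and the convexity of $\log\cosh$ give
$$\mathcal C(c)=T\log a(0)\ge TL\log\cosh\bar\tau.$$
On the circle, $\operatorname{arcsinh}|b|=\log(|a|+|b|)\le L\bar\tau$. Hence $\mathcal C(c)\le h$ implies $|c(\theta)|\le\sinh(L\tau)$.

For equality, start from $(1,0)$ and apply (S5) $L$ times with all $\tau_k=\tau$. This produces an $L$-pair with nonnegative coefficients, $a(0)=\cosh^L\tau$ and $b(1)=\sinh(L\tau)$. The matrix in (S5) has determinant $z$ and trace $(1+z)\cosh\tau$. The Cayley–Hamilton theorem therefore gives (2.2). ∎

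*Proof of Theorem 1.* We begin with the lower bounds. Let $h=(1-\epsilon/2)H$, and let $c$ attain $\Psi(h)$. Then $\|c\|_2\le\Phi(H)\le M$, so $\mathcal B^*=\mathcal V\circ c$ belongs to $\Theta(M)$. By Lemma S.1(ii), $\mathcal I(c)\le(1-\epsilon/3)H$ eventually. Since $\mathcal B^*(0)=c(0)\mathcal V$, Lemma S.5 shows that the error is at least $(1-o_p(1))\Psi(h)$ under the prior. By (2.4), this exceeds $\Psi((1-\epsilon)H)$ with probability tending to one.

For (ii), let $c$ attain $\Phi(h)$. Contracting an estimator $\check{\mathcal B}$ with $c/\|c\|_2^2$ gives an estimator $\check{\mathcal V}$ with $\|\check{\mathcal B}-\mathcal B^*\|_F\ge\|c\|_2\|\check{\mathcal V}-\mathcal V\|_F$. The same argument applies.

For the upper bounds, it suffices to prove them with $1+C\epsilon$ in place of $1+\epsilon$, for an absolute constant $C$ and all small $\epsilon$. Put $\eta^2=\gamma H/T$ and $k=\lceil\log(e+M/\eta)\rceil$. Let $\gamma\to0$ so slowly that $(S+\min\{L,k\})k=o(H)$, and in case (ii) also $Lk=o(H)$.

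For (ii), apply Lemma S.4 with $\mathcal W=\mathbb R^L$. By Lemma S.1(i), the error is at most $\Phi((1+4\epsilon)H)+2\eta$ with probability tending to one. By (2.3), $\eta=o(\Phi(H))$, and (2.4) absorbs this term. If $L<k/\epsilon$, the same argument proves (i), because $\sqrt L\,\eta=o(\Psi(H))$.

It remains to prove (i) when $L\ge k/\epsilon$. We first remove most lag parameters by smoothing. Let $a=\lfloor\epsilon L/k\rfloor$, and let $w$ be the $k$-fold convolution of the uniform distribution on $\{0,\dots,a-1\}$. Then $w(0)=1$ in the frequency notation of Section 2.1, and
$$|w(\theta)|\le\min\big[1,\{\pi/(a|\theta|)\}^k\big],\qquad|\theta|\le\pi.$$

Convolve the response with $w$, keeping the $T'=T-k(a-1)$ complete averages. This operation is a contraction, so we can add independent Gaussian noise to make the errors standard white noise again. The new data follow (2.1) with $L'=L+k(a-1)\le(1+\epsilon)L$ lags and lag loadings $w*c_r$. The long-run multiplier is unchanged, and the coefficient norm is still at most $M$.

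Let $\mathcal W\subset\mathbb R^{L'}$ be spanned by the sines and cosines at the Fourier frequencies with $|2\pi j/L'|<e\pi/a$. Its dimension is at most $Ck$. At all other Fourier frequencies, $|w(\theta)|\le e^{-k}$. By Parseval's identity, projecting the lag mode onto $\mathcal W$ moves the new coefficient tensor by at most $e^{-k}M\le\eta$.

Lemmas S.4 and S.1(i) therefore apply to the new data. With probability tending to one, the error is at most
$$\sinh\{L'\operatorname{arccosh}e^{(1+4\epsilon)H/(T'L')}\}+2\sqrt{L'}\,\eta.$$
Since $x^{-2}\log\cosh x$ is decreasing, $(1+\epsilon)\operatorname{arccosh}e^y\le\operatorname{arccosh}e^{(1+\epsilon)^2y}$. Also $T'/T\to1$. The first term is thus at most $\Psi((1+C\epsilon)H)$, and the second is absorbed as before. ∎

*Proof of Theorem 2.* (i) Let $h=(1+\epsilon)H$ and $\widehat\Delta=\widehat{\mathcal B}-\mathcal B^*$. By Lemma S.1(i), it suffices to show that $\mathcal I(\sqrt{\kappa_1}\,\widehat\Delta/2)\le h$ with probability tending to one. Define
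$$F(\Delta)=\tfrac12\langle E,X\Delta\rangle-\tfrac14\|X\Delta\|_2^2.$$
This function is concave, with $F(0)=0$ and $F(\widehat\Delta)\ge-1/4$. If the claim fails, then $F\ge-1/4$ somewhere on
$$\mathcal S=\{\Delta=a(\mathcal B-\mathcal B^*):\ 0\le a\le1,\ \mathcal B\in\Theta(\infty),\ \mathcal I(\sqrt{\kappa_1}\,\Delta/2)=h\}.$$
The covariance of $X\Delta$ dominates $\kappa_1\Gamma(\Delta)$. Hence, for fixed $\Delta\in\mathcal S$,
$$\mathbb Ee^{F(\Delta)}=\mathbb Ee^{-\|X\Delta\|_2^2/8}\le e^{-h}.\tag{S6}$$

The concavity of $y\mapsto\operatorname{arccosh}e^y$ gives $\Psi(2H)\le2\{1+\Psi(H)\}^2$. By Lemma S.1(i) and (2.3), members of $\mathcal S$ therefore have norm at most $Q^C$. They also have at most $2RLS^{m+n}\le Q^C$ nonzero entries. The logarithm of the number of predictor and innovation entries is $O(H+\log T)$, so all these entries are bounded by $Q$ with probability tending to one. On that event, $F$ is $Q^C$-Lipschitz on $\mathcal S$.

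There are at most $e^{H+RS}$ choices of supports for the loadings of $\mathcal B$. Apply Lemma S.3 to each choice. This gives a nonrandom net of $\mathcal S$ of size $\exp\{H+C(S+L)\log Q\}=e^{H+o(H)}$ on which $F$ is approximated to within $1/2$. By (S6), the probability that $F\ge-1$ at some net point is at most $e^{-\epsilon H+o(H)}$.

(ii) Let $c$ attain $\Psi((1-\epsilon)H)$ or $\Phi((1-\epsilon)H)$, as appropriate. Take $\mathcal B^*=\kappa_2^{-1/2}\mathcal V\circ c$ with $\mathcal V\sim\pi$. The covariance of $Y$ is at most $I+\Gamma(c)$. Since Gaussian laws maximize entropy, the mutual information between $\mathcal V$ and the data is at most $\mathcal I(c)\le(1-\epsilon+o(1))H$.

Two values of $\mathcal V$ in a ball of radius $\sqrt\epsilon/2$ have inner product at least $1-\epsilon/2$. By (S3), such a ball has prior mass at most $e^{-(1-\epsilon/2)H+o(H)}$. Fano's inequality gives
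$$\mathbb P\{\|\check{\mathcal V}-\mathcal V\|_F\le\sqrt\epsilon/2\}\le\frac{1-\epsilon}{1-\epsilon/2}+o(1)\le1-\frac\epsilon2+o(1).$$
Rescaling as in the proof of Theorem 1 completes the proof. ∎

### S1.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Observations can be discarded, so it suffices to consider $T\sim aT_0$ with $a=1\pm\epsilon$. Then $L=o(T)$, $\Lambda=O(\log L)$ and $H/T=L^{-1+o(1)}$. Since $\operatorname{arccosh}e^y\sim\sqrt{2y}$ as $y\to0$, for every fixed $b>0$,
$$\Psi(bH)^2=L^{\sqrt{b/a}+o(1)}.$$

If $a>1$, choose $b\in(1,a)$. Then (2.3) gives $\Phi(bH)\to0$, and Theorem 1(ii) proves (i).

If $a<1$, choose $b\in(a,1)$. Then (2.3) gives $\Phi(bH)\to\infty$. Scaling down a maximizer gives a unit vector $c$ with $\mathcal C(c)\le bH$. Lemmas S.1(ii) and S.5, applied to $\mathcal V\circ c\in\Theta(1)$, prove (ii). ∎

*Proof of Corollary 2.* Choose a mode with the largest ratio $q_d/s_d$. This ratio diverges because $S=o(H)$. In that mode, draw the sets $G_{r,d}$ from $\{2,\dots,q_d\}$, which changes $H$ by $O(S)$.

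All response loadings equal the first basis vector. Hence only the entry $(1,\dots,1)$ of $\mathcal Y_t$ depends on the past, and it is never used as a predictor. The other entries are white noise, and the process is a stationary moving average of order $L$.

Apart from independent noise, the observations are a function of regression data satisfying Assumption 1 with $T+L$ responses. For these data, Lemma S.1(ii) gives $\mathcal I(c)\le(1+2L/T)\,\mathcal C(c)$. Since $L=o(T)$, the preceding lower-bound arguments apply unchanged. ∎
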